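# The worst-case number of inexact projections for deterministic smooth convex minimization in general norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region methods of Conn, Gould, Sartenaer and Toint replace the projection on a convex set $X$ by a feasible step that achieves a fixed fraction $\mu_3\in(0,1)$ of the best linearized decrease in a ball. We determine how many such steps a deterministic algorithm needs to minimize a convex function with $L$-Lipschitz gradient, in the worst case over dimensions and norms, when $X$ is accessible only through these steps. Let $R$ bound the initial distance to a solution, $F$ the initial error and $D\in[R,\infty]$ the diameter of $X$. For an accuracy $\epsilon\le\min\{LR^2,F/16\}$, and up to factors depending only on $\mu_3$, the answer is

$$\frac{L}{\epsilon}\min\left\{D^2,\;R^2\left(\frac F\epsilon\right)^{\kappa}\right\}+\ln\frac F\epsilon,\qquad \kappa=\frac{\ln 4}{\ln\frac1{1-\mu_3}}.$$

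A fixed relative inexactness thus changes the exponent of the best diameter-free bound. The upper bound is attained by a trust region algorithm with an Armijo-type rule. The lower bound holds for a known quadratic objective, both for the maximum norm in exponentially large dimension and for a specially constructed norm in polynomial dimension.

**Keywords:** Convex constraints, inexact projection, trust region method, Generalized Cauchy Point, oracle complexity.

## 1 Introduction

The gradient projection method of Goldstein [8] and Levitin and Polyak [14] minimizes a differentiable function $f$ over a closed convex set $X\subset\mathbf R^n$ by projecting gradient steps on $X$. If $f$ is convex, its gradient is $L$-Lipschitz and a solution lies within distance $R$ of the starting point, then $O(LR^2/\epsilon)$ projections give an error of at most $\epsilon$. This estimate involves neither the dimension nor the size of $X$.

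Since projections may be expensive, Conn, Gould, Sartenaer and Toint [3] built their trust region algorithms on a weaker operation. Given a point $x\in X$, a vector $g$ and a radius $t>0$, let

$$\alpha(x,g,t)\stackrel{\rm def}{=}\max\{-\langle g,d\rangle \mid x+d\in X,\ \|d\|\le t\}. \tag{1.1}$$

An *inexact projection* is any step $s$ such that

$$x+s\in X,\qquad \|s\|\le t,\qquad \langle g,s\rangle\le-\mu_3\,\alpha(x,g,t). \tag{1.2}$$

The norm need not be Euclidean. With the maximum norm and linear constraints, for instance, (1.1) is a linear program whose solution may be interrupted early. Sartenaer [17] showed that an Armijo-type search among steps satisfying (1.2) yields a Generalized Cauchy Point, so that global convergence holds for every $\mu_3>0$. These results leave open how many more projections are needed when they are inexact.

Related work suggests that only a constant factor is lost. Conditional gradient methods [5] tolerate a fixed relative error in their linear subproblems [12], with a bound of order $LD^2/\epsilon$ in terms of the diameter $D$ of $X$. Garber and Hazan [7] obtain linear convergence on strongly convex problems from steps that achieve the full decrease (1.1) but exceed the radius by a constant factor. The exact Euclidean version of (1.1) is studied in [16], and other error criteria for Euclidean projections in [1] and [18].

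Exponents depending on an inexactness parameter do occur in Temlyakov's upper bounds for unconstrained greedy expansions [19]. Klusowski and Siegel [11] have also found the exact, suboptimal, exponent of matching pursuit. These results concern particular algorithms, however, and the loss disappears when the algorithm is suitably modified. The lower bounds of Jaggi [9] and Lan [13] for linear minimization are of order $1/\epsilon$, and those of Garber [6] concern sparse Euclidean projections.

We prove in this paper that (1.2) causes a loss in the exponent that no deterministic algorithm can avoid in general norms, and we compute this loss exactly. Without a bound on the diameter, the complexity is of order $\epsilon^{-1-\kappa}$, where

$$\kappa\stackrel{\rm def}{=}\frac{\ln4}{\ln(1/(1-\mu_3))}. \tag{1.3}$$

This is $\epsilon^{-3}$ for $\mu_3=1/2$, and still about $\epsilon^{-1.3}$ for $\mu_3=0.99$. With a bound $D$ on the diameter, the estimate $LD^2/\epsilon$ cannot be improved for small $\epsilon$, even if a solution is known to lie much closer than $D$.

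Section 2 describes the class of algorithms and states the main result. Section 3 introduces a trust region algorithm, whose properties are established in Section 4. Section 5 proves the lower bound under a geometric assumption on the norm, and Section 6 verifies this assumption for two families of norms. Section 7 discusses the result and Section 8 concludes.

## 2 The class of algorithms using inexact projections on the constraints

We fix a norm $\|\cdot\|$ on $\mathbf R^n$, with dual norm $\|\cdot\|_*$, and a constant $\mu_3\in(0,1)$. Throughout the paper,

$$q\stackrel{\rm def}{=}1-\mu_3 .$$

Let $L,R,F>0$ and $D\in[R,\infty]$. We consider the problems that satisfy the following assumptions.

**AS.1** The set $X$ is closed and convex, has diameter at most $D$, and contains the starting point $x_0$.

**AS.2** The function $f$ is convex and differentiable on an open convex set containing $X$, and $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y\in X$.

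**AS.3** The minimum $f^*$ of $f$ on $X$ is attained at a point $x^*$ with $\|x_0-x^*\|\le R$, and $f(x_0)-f^*\le F$.

An algorithm is given the norm, the function $f$, the point $x_0$ and all the constants. It learns about $X$ only through *calls*. A call is a triple $(x,g,t)$ with $t>0$. If $x\in X$, the answer is a step satisfying (1.2), about which nothing else is assumed. Otherwise the answer is "infeasible".

Each call, and the final output, may be an arbitrary deterministic function of the data and of the previous answers. In particular, $g$ need not be a gradient of $f$. Only the calls are counted. The output $\hat x$ is an *$\epsilon$-solution* if $\hat x\in X$ and $f(\hat x)-f^*\le\epsilon$.

**Theorem 1** *Let $0<\epsilon\le\min\{LR^2,F/16\}$ and define*

$$T\stackrel{\rm def}{=}\frac L\epsilon\min\left\{D^2,\;R^2\left(\frac F\epsilon\right)^\kappa\right\}+\ln\frac F\epsilon .$$

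*There are positive constants $C_0$ and $C_1$, depending only on $\mu_3$, with the following properties.*

1. *For every dimension and every norm, a deterministic algorithm finds an $\epsilon$-solution of every problem satisfying AS.1–AS.3 with at most $C_1T$ calls.*

2. *For every integer $N\ge1$, there are two normed spaces depending only on $N$ and $\mu_3$, namely $\mathbf R^n$ with the maximum norm and $\ln n=O(N\ln 2N)$, and a space of dimension $O(N^4\ln 2N)$, in each of which the following holds. If a deterministic algorithm always finds an $\epsilon$-solution of the problems satisfying AS.1–AS.3 with at most $N$ calls, then $N\ge C_0T$. This remains true when $f$ is a certain fixed convex quadratic and $X$ is restricted to simplices with at most $N+2$ vertices.*

The constants in the dimension estimates also depend only on $\mu_3$.

## 3 A trust region algorithm with an Armijo-type rule

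Suppose that a solution lies in the current trust region. Steps satisfying (1.2) allow us to remove nearly a fraction $\mu_3$ of the error without leaving this region. The new point may however be twice as far from the solution as the previous one, so we double the radius. Each outer iteration then multiplies the error by about $q$ and the squared radius by $4$, which explains the exponent (1.3).

The resulting method is called the *DTR Algorithm*, for "doubling trust region". Its inner iterations, indexed by $i$, are of conditional gradient type. All their calls are centered at the outer iterate $x_k$.

**DTR Algorithm**

**Step 0: initialization.** Choose $\Delta_0>0$, constants $\mu_1,\beta\in(0,1)$ and tolerances $\omega_k\in(0,1]$. Set $k=0$.

**Step 1: start the inner iterations.** Set $y_0=x_k$ and $i=0$.

**Step 2: compute an inexact projection.** Let $s_i$ be the answer to the call $(x_k,\nabla f(y_i),\Delta_k)$, and set

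$$d_i=x_k+s_i-y_i,\qquad \chi_i=-\langle\nabla f(y_i),d_i\rangle .$$

**Step 3: test for a new trust region.** If

$$\chi_i\le\omega_k\,(f(x_k)-f(y_i)), \tag{3.1}$$

set $x_{k+1}=y_i$ and $\Delta_{k+1}=2\Delta_k$, increase $k$ by one and go to Step 1.

**Step 4: apply the Armijo-type rule.** Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$f(y_i+\lambda d_i)\le f(y_i)-\mu_1\lambda\chi_i. \tag{3.2}$$

Set $y_{i+1}=y_i+\lambda_id_i$, increase $i$ by one and go to Step 2.

When the allowed number of calls is exhausted, the algorithm returns its latest outer iterate. It uses $f$ only through values and gradients at feasible points.

## 4 Properties of the DTR Algorithm

We assume AS.1–AS.3 in this section, and $C$ denotes constants depending only on $\mu_1$, $\mu_3$ and $\beta$. We set

$$\delta_k\stackrel{\rm def}{=}f(x_k)-f^*,\qquad \tau_k\stackrel{\rm def}{=}\frac{\Delta_k}{\Delta_k+\max\{R-\Delta_0,0\}} .$$

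**Lemma 2** *The iterates are well defined and feasible, and their objective values do not increase. At every inner iteration,*

$$\chi_i+f(x_k)-f(y_i)\ge\mu_3\tau_k\delta_k. \tag{4.1}$$

**Proof.** Assume that $y_i\in X$, $\|y_i-x_k\|\le\Delta_k$ and $f(y_i)\le f(x_k)$, as is true for $i=0$. If Step 4 is reached, then $\chi_i>0$ and

$$\|d_i\|\le \min\{2\Delta_k,D\}.$$

By AS.2, condition (3.2) holds for all $\lambda\in(0,1]$ with $\lambda\le2(1-\mu_1)\chi_i/(L\|d_i\|^2)$. Hence Step 4 terminates with

$$\lambda_i\ge\min\left\{1,\frac{\beta(1-\mu_1)\chi_i}{2L\min\{\Delta_k,D\}^2}\right\}. \tag{4.2}$$

The point $y_{i+1}$ lies between $y_i$ and $x_k+s_i$ and satisfies (3.2), so it has the same three properties as $y_i$.

It follows that

$$\|x_k-x^*\|\le R+\sum_{j<k}\Delta_j=R+\Delta_k-\Delta_0\le\Delta_k/\tau_k .$$

The step $\tau_k(x^*-x_k)$ is thus admissible in (1.1). Writing $g=\nabla f(y_i)$ and $z=x_k+\mu_3\tau_k(x^*-x_k)$, we obtain from (1.2) that $\langle g,x_k+s_i\rangle\le\langle g,z\rangle$. The convexity of $f$ then gives

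$$\chi_i\ge\langle g,y_i-z\rangle\ge f(y_i)-f(z)\ge f(y_i)-f(x_k)+\mu_3\tau_k\delta_k.\qquad\Box$$

**Lemma 3** *Every outer iteration terminates, and*

$$\delta_{k+1}\le\left(1-\frac{\mu_3\tau_k}{1+\omega_k}\right)\delta_k\le q\exp\left(\frac{1-\tau_k+\omega_k}{q}\right)\delta_k. \tag{4.3}$$

*If $\delta_k>0$, the number of calls in outer iteration $k$ is at most*

$$\frac{C}{\omega_k^2\tau_k^2}\left(1+\frac{L\min\{\Delta_k,D\}^2}{\delta_k}\right). \tag{4.4}$$

**Proof.** If $\delta_k=0$, then $\chi_0\le0$ by optimality and (3.1) holds at once. Suppose that $\delta_k>0$. Whenever (3.1) fails, (4.1) gives $\chi_i>\omega_k(\mu_3\tau_k\delta_k-\chi_i)$, and hence

$$\chi_i>\tfrac12\,\omega_k\mu_3\tau_k\delta_k .$$

Each such inner iteration reduces $f$ by at least $\mu_1\lambda_i\chi_i$, and these reductions sum to at most $\delta_k$. By (4.2), their number is at most

$$\frac{2}{\mu_1\mu_3\omega_k\tau_k}+\frac{8L\min\{\Delta_k,D\}^2}{\beta\mu_1(1-\mu_1)\mu_3^2\omega_k^2\tau_k^2\delta_k}.$$

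Adding the last call proves (4.4).

When (3.1) holds, (4.1) gives $(1+\omega_k)(\delta_k-\delta_{k+1})\ge\mu_3\tau_k\delta_k$, which is the first inequality of (4.3). Since $\tau_k/(1+\omega_k)\ge\tau_k-\omega_k$, the factor in that inequality is at most $q+(1-\tau_k+\omega_k)$. This yields the second inequality. $\Box$

**Theorem 4** *Assume that $0<\epsilon\le\min\{LR^2,F/16\}$ and $\Delta_0=R$. For suitable tolerances $\omega_k$, the DTR Algorithm finds an $\epsilon$-solution with at most $CT$ calls.*

**Proof.** Here $\tau_k=1$ for all $k$. We consider two choices of the tolerances.

For the first, let $J$ be the smallest integer with $21Fq^J\le\epsilon$, so that $4^{J-1}\le(21F/\epsilon)^\kappa$. Take

$$\omega_k=q\min\{1,2^{(k-J)/2}\}.$$

Then $\sum_{k<J}\omega_k<3q$, and (4.3) gives $\delta_J\le e^3Fq^J\le\epsilon$. By (4.4) and the inequality $\epsilon\le LR^2$, the outer iterations with $\delta_k>\epsilon$ use at most

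$$C\sum_{k<J}2^{J-k}\,\frac{4^kLR^2}{\epsilon}\le C\,4^J\frac{LR^2}{\epsilon}$$

calls. This is at most $C(LR^2/\epsilon)(F/\epsilon)^\kappa$.

For the second, take $\omega_k=1$. Then $\delta_{k+1}\le(1-\mu_3/2)\delta_k$. There are at most $1+(2/\mu_3)\ln(F/\epsilon)$ indices with $\delta_k>\epsilon$, and the sum of $1/\delta_k$ over them is at most $2/(\mu_3\epsilon)$. By (4.4), they use at most $C(LD^2/\epsilon+\ln(F/\epsilon))$ calls.

The smaller of the two bounds is at most $CT$. $\Box$

With $\mu_1=\beta=1/2$, this proves the first part of Theorem 1. The same exponent can be reached without knowing any of $L$, $R$, $F$, $\epsilon$ and $\mu_3$.

**Theorem 5** *Let $\Delta_0>0$ be arbitrary and let $\omega_k=(k+1)^{-2}$. For every $\epsilon\in(0,1/2]$, the DTR Algorithm reaches an $\epsilon$-solution within $O(\epsilon^{-1-\kappa}\ln^4(1/\epsilon))$ calls. The implied constant depends only on $L$, $R$, $F$, $\Delta_0$, $\mu_1$, $\mu_3$ and $\beta$.*

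**Proof.** We have $\tau_k\ge\min\{1,\Delta_0/R\}$ and $\sum_k(1-\tau_k+\omega_k)\le2R/\Delta_0+2$. Hence $\delta_k=O(q^k)$ by (4.3). There is thus an index $J=O(\ln(1/\epsilon))$ with $\delta_J\le\epsilon$ and $4^J=O(\epsilon^{-\kappa})$. The sum of (4.4) over the indices with $\delta_k>\epsilon$ is $O(J^44^J/\epsilon)$. $\Box$

## 5 A lower bound for the class of algorithms of Section 2

We use the resisting oracle technique of Nemirovski and Yudin [15], in which $X$ is built while the algorithm runs. Each answer is a fraction $\mu_3$ of an optimal step, plus a perturbation that the calls made so far cannot detect. The main task is to show that these perturbations force the doubling of distances described in Section 3, whatever the algorithm does.

### 5.1 A geometric assumption on the norm

Let $K=N+1$ and

$$\rho\stackrel{\rm def}{=}1-\frac q2,\qquad \theta\stackrel{\rm def}{=}1-\frac{q}{2K}.$$

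Note that $\theta\ge\rho\ge\max\{\mu_3,1/2\}$ and $\theta\rho\ge\rho^2\ge\mu_3$.

Consider a finite-dimensional normed space $E$, a vector $b_0=u_0\in E$, a linear form $h$, and a linear map $A$ from $E$ into a Euclidean space, such that

$$h(b_0)=1,\qquad Ab_0=0,\qquad \|Ax\|_2\le\|x\|\quad(x\in E).$$

A game of $K$ *rounds* is played in $E$. In round $k$, an opponent presents a vector

$$w_k=\sum_{j<k}c_{kj}b_j\quad\text{with}\quad\sum_{j<k}|c_{kj}|\le\rho,$$

and at most $2K$ linear forms. We must reply with a vector $u_k$ on which all these forms vanish, and we then set $b_k=w_k+u_k$.

We call $E$ *evasive* if $b_0$, $h$, $A$ and a rule for the replies can be chosen so that every play has the following properties, for all $a\in\mathbf R^{K+1}$.

**E.1** $\ \theta\sum_j|a_j|\le\big\|\sum_ja_jb_j\big\|\le\sum_j|a_j|$.

**E.2** $\ \big\|\sum_{j\le k}a_ju_j\big\|\le\big\|\sum_{j\le K}a_ju_j\big\|$ for every $k$.

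**E.3** For $k\ge1$, we have $h(u_k)=0$ and $\|Au_k\|_2^2\ge q/4$. The vectors $Au_k$ are mutually orthogonal.

These properties also apply to an unfinished play, since it can be completed arbitrarily. By E.1, the vectors $b_j$ are linearly independent and $\|u_j\|\le2$. We write $E_k$ for the span of $b_0,\dots,b_k$, which is also the span of $u_0,\dots,u_k$.

In the rest of this section, $E$ is evasive and $\epsilon\le F/16$.

### 5.2 The answers to the calls

Let $J\ge1$ be the largest integer such that

$$4^{J-1}\le\min\left\{\left(\frac DR\right)^2,\left(\frac{F}{4\epsilon}\right)^\kappa\right\}, \tag{5.1}$$

and set

$$r=\frac{\mu_3qR}{32},\qquad M=\frac{8\cdot2^Jr}{\mu_3q}=2^{J-2}R .$$

The starting point and the objective are

$$x_0=rb_0,\qquad f(x)=\frac Fr\,h(x)+\frac L2\|Ax\|_2^2. \tag{5.2}$$

This convex quadratic satisfies AS.2.

An algorithm may center its calls at convex combinations of points at very different stages of progress. We therefore describe the progress of a point by a probability distribution on the *levels*

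$$\ell_i=r(1+\theta)^i\qquad(0\le i\le J).$$

We define $\varphi(\ell_i)=rq^i$ for $i<J$, and $\varphi(\ell_J)=\varphi(0)=0$.

For a non-negative random variable $U$, let $G_U(\xi)=\Pr(U>\xi)$ be its tail, regarded as an element of $L^1(0,\infty)$. We use the classical relations

$$\|G_U\|_{L^1}=\mathbf E\,U,\qquad \|G_U-G_V\|_{L^1}\le\mathbf E|U-V|. \tag{5.3}$$

The second is an equality for the *quantile coupling*, in which $U$ and $V$ are nondecreasing functions of the same uniform variable (see [20]).

After $k$ rounds, we shall have points $v_0=x_0,v_1,\dots,v_k$ in $E_k$ and a linear map $\Pi:E_k\to L^1(0,\infty)$. Initially, $\Pi v_0$ is the tail of the constant $r$. We set

$$Y_k=\operatorname{conv}\{v_0,\dots,v_k\},\qquad Z_k=\operatorname{conv}(Y_k\cup\{0\}),$$

and we maintain the following conditions.

**I.1** $\ \|\Pi b_j\|_{L^1}\le1$ for $j\le k$.

**I.2** For every $y\in Y_k$, the function $\Pi y$ is the tail of a variable $U$ with values in $\{\ell_0,\dots,\ell_{\min\{k,J\}}\}$, and $h(y)\ge\mathbf E\,\varphi(U)$.

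**I.3** For every $y\in Y_k$, we have $\|y\|\le M$ and $h(y)\ge rq^k$.

These conditions hold for $k=0$. Moreover, I.1 and E.1 imply that

$$\theta\,\|\Pi x\|_{L^1}\le\|x\|\qquad(x\in E_k). \tag{5.4}$$

A call $(x,g,t)$ received after $k$ rounds is treated as follows.

**Answering Procedure**

**Step 1: check the center.** If $x\notin Y_k$, answer "infeasible" and stop.

**Step 2: compute a reference step.** Let $z$ minimize $\langle g,z\rangle$ subject to $z\in Z_k$ and $\|z-x\|\le t$. Write $z=(1-p)y$ with $y\in Y_k$ and $p\in[0,1]$. If $p=0$, answer $s=\mu_3(z-x)$ and stop.

**Step 3: choose the size of the perturbation.** Let $(U,V)$ be the quantile coupling of the variables whose tails are $\Pi x$ and $\Pi z$, so that $\Pr(V=0)=p$. Set

$$\bar a=\mathbf E[U\mathbf 1_{V=0}]\in(0,p\ell_J],\qquad \gamma=\min\{t,4\bar a/q\}.$$

**Step 4: play a round.** Present the vector $w_{k+1}=\mu_3(z-x)/t$. Also present the forms $\langle g',\cdot\rangle$ and $\langle Ax',A\,\cdot\rangle$ for all calls $(x',g',t')$ received so far, including the current one. Given the reply $u_{k+1}$, answer

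$$s=\mu_3(z-x)+\gamma u_{k+1},$$

and set $v_{k+1}=x+s$.

The round in Step 4 is legal. Indeed $\|w_{k+1}\|\le\mu_3$, so by E.1 the absolute values of its coefficients sum to at most $\mu_3/\theta\le\rho$.

**Lemma 6** *After each execution of Step 4, the map $\Pi$ can be extended to $E_{k+1}$ so that I.1–I.3 hold for $k+1$.*

**Proof.** Toss an independent coin, and let $W'=V$ with probability $\mu_3$ and $W'=U$ with probability $q$. Define

$$W=\begin{cases}W'&\text{if }V\ne0,\\ \min\{(1+\theta)U,\ell_J\}&\text{if }V=0.\end{cases}$$

Thus the mass that the reference step sends to the origin is instead moved up one level, unless it is already at the top. Since

$$v_{k+1}=qx+\mu_3z+\gamma u_{k+1}\quad\text{and}\quad G_{W'}=q\,\Pi x+\mu_3\Pi z, \tag{5.5}$$

the definition $\Pi u_{k+1}=(G_W-G_{W'})/\gamma$ gives $\Pi v_{k+1}=G_W$.

To prove I.1, assume first that $\gamma=4\bar a/q$. The variables $W$ and $W'$ differ only when $V=0$, and in that case $0\le W'\le W\le2U$. Hence $\mathbf E|W-W'|\le2\bar a$, and

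$$\|\Pi b_{k+1}\|_{L^1}\le\|\Pi w_{k+1}\|_{L^1}+\frac{2\bar a}\gamma\le\rho+\frac q2=1 .$$

Assume now that $\gamma=t$. Then $tb_{k+1}=v_{k+1}-x$, so that $t\,\Pi b_{k+1}=G_W-G_U$. Using $\mu_3\le\theta$, the quantile coupling and (5.4), we obtain

$$\begin{aligned}\mathbf E|W-U|&\le\theta\,\mathbf E[U\mathbf 1_{V=0}]+\mu_3\,\mathbf E[|U-V|\mathbf 1_{V\ne0}]\\&\le\theta\,\mathbf E|U-V|=\theta\,\|\Pi(x-z)\|_{L^1}\le t .\end{aligned}$$

Condition I.1 then follows from (5.3).

By convexity, it suffices to check I.2 and I.3 at $v_{k+1}$. The variable $W$ takes its values in the required set. When $V=0$, we have $\varphi(W)\le q\varphi(U)$ and $\varphi(V)=0$. Therefore

$$\mathbf E\,\varphi(W)\le q\,\mathbf E\,\varphi(U)+\mu_3\mathbf E\,\varphi(V)\le qh(x)+\mu_3h(z)=h(v_{k+1}),$$

which is I.2. Finally, $h(v_{k+1})\ge qh(x)\ge rq^{k+1}$, and (5.5) gives

$$\|v_{k+1}\|\le qM+\mu_3(1-p)M+2\gamma\le M-\mu_3pM+\frac{8p\ell_J}{q}\le M,$$

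because $\ell_J\le2^Jr$. $\Box$

### 5.3 The feasible set

Suppose that the algorithm stops after at most $N$ calls with the output $\hat x$, and that $\bar k\le N$ rounds have been played. We play one more round, presenting $w_{\bar k+1}=0$, the forms associated with all the calls, and the form $\langle A\hat x,A\,\cdot\rangle$. For a small $\bar\gamma\in(0,r]$, we define

$$v_{\bar k+1}=\bar\gamma\,u_{\bar k+1},\qquad X=\operatorname{conv}\{v_0,\dots,v_{\bar k+1}\}.$$

For every $j\le\bar k$, the construction ensures that

$$v_{j+1}\in Z_j+(0,\infty)\,u_{j+1}. \tag{5.6}$$

In particular, $X$ is a simplex.

**Lemma 7** *All the answers are correct for $X$, and $\hat x\in X$ implies $\hat x\in Y_{\bar k}$. If $\bar\gamma$ is small enough, then AS.1–AS.3 hold and $f^*\le\epsilon$.*

**Proof.** Let $x$ be the center of a call received after $k$ rounds, or let $x=\hat x$ and $k=\bar k$. Then $\langle Ax,Au_j\rangle=0$ for all $j>k$. Suppose that $x\in X$, and let $v_j$ be the last vertex with positive weight in $x$. If $j>k$, then (5.6) and E.3 give $\langle Ax,Au_j\rangle>0$, a contradiction. Hence $x\in Y_k$. This proves the statement on $\hat x$ and justifies the answers "infeasible".

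Consider next a call $(x,g,t)$, received after $k$ rounds and answered by a step $s$. We have $x+s\in X$ by construction. The bound $\|s\|\le t$ is clear in Step 2. In Step 4, it follows from the identity $s=(t-\gamma)w_{k+1}+\gamma b_{k+1}$. In both cases,

$$\langle g,s\rangle=\mu_3\langle g,z-x\rangle. \tag{5.7}$$

Let $P$ be the linear map on $E_{\bar k+1}$ that fixes $u_0,\dots,u_k$ and annihilates the later vectors $u_j$. By (5.6) and induction on $j$, every $Pv_j$ belongs to $Z_k$. Take any $y'\in X$ with $\|y'-x\|\le t$. Then $Py'\in Z_k$, and $\|Py'-x\|\le t$ by E.2. Since $\langle g,u_j\rangle=0$ for $j>k$,

$$\langle g,y'\rangle=\langle g,Py'\rangle\ge\langle g,z\rangle .$$

Thus $\alpha(x,g,t)\le\langle g,x-z\rangle$, and (5.7) gives (1.2).

It remains to check the assumptions. By I.3 and (5.1), the diameter of $X$ is at most $2M=2^{J-1}R\le D$. As $h\ge0$ on $X$, we have

$$0\le f^*\le f(v_{\bar k+1})\le\tfrac12L\bar\gamma^2,\qquad f(x_0)=F .$$

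Write a minimizer as $x^*=(1-\tau)v_{\bar k+1}+\tau y'$ with $y'\in Y_{\bar k}$. By I.3, $\tau Fq^N\le f^*$. Hence $\|x^*\|\le\bar\gamma+\tau M$ tends to zero with $\bar\gamma$. For small $\bar\gamma$, we therefore have $f^*\le\epsilon$ and $\|x_0-x^*\|\le2r\le R$. $\Box$

We can now conclude. The last part of the argument is a form of the sparsity estimate used in [9] and [13].

**Theorem 8** *Assume that $E$ is evasive with $K=N+1$ and that $0<\epsilon\le F/16$. Suppose that a deterministic algorithm, making at most $N$ calls, always finds an $\epsilon$-solution for the data (5.2) whenever $X$ is a simplex with at most $N+2$ vertices and AS.1–AS.3 hold. Then*

$$N\ge\frac{\ln(F/(2\epsilon))}{\ln(1/q)}\quad\text{and}\quad N\ge\frac{\mu_3^2q^3}{2^{22+2\kappa}}\,\frac L\epsilon\min\left\{D^2,\;R^2\left(\frac F\epsilon\right)^\kappa\right\}. \tag{5.8}$$

**Proof.** By Lemma 7, the output satisfies $\hat x\in Y_{\bar k}$ and $f(\hat x)\le2\epsilon$. Both terms of (5.2) are non-negative at $\hat x$, so

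$$h(\hat x)\le\frac{2\epsilon r}{F},\qquad \|A\hat x\|_2^2\le\frac{4\epsilon}{L}. \tag{5.9}$$

Together with I.3, the first inequality gives $q^N\le2\epsilon/F$. This is the first part of (5.8).

Let $U$ be the variable associated with $\hat x$ by I.2. By (5.1) and (1.3), we have $q^{J-1}\ge4\epsilon/F$, and thus

$$rq^{J-1}\Pr(U<\ell_J)\le\mathbf E\,\varphi(U)\le h(\hat x)\le\tfrac12rq^{J-1}.$$

Hence $\Pr(U=\ell_J)\ge1/2$. In particular $J\le\bar k<K$, which implies that

$$\ell_J=2^Jr\left(1-\frac q{4K}\right)^J\ge\frac34\,2^Jr .$$

From (5.3) and (5.4), we deduce that

$$\|\hat x\|\ge\theta\,\mathbf E\,U\ge\frac3{16}\,2^Jr. \tag{5.10}$$

On the other hand, write $\hat x=\sum_{j\le\bar k}a_ju_j$. By E.3 and (5.9),

$$0\le a_0=h(\hat x)\le\frac r8\le\frac{2^Jr}{16},\qquad \sum_{j\ge1}a_j^2\le\frac{16\epsilon}{qL}.$$

The Cauchy–Schwarz inequality then gives

$$\|\hat x\|\le a_0+2\sum_{j\ge1}|a_j|\le\frac{2^Jr}{16}+8\sqrt{\frac{N\epsilon}{qL}} .$$

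Comparing this with (5.10), we obtain

$$N\ge\frac{qL\,4^Jr^2}{2^{12}\epsilon}=\frac{\mu_3^2q^3}{2^{22}}\,\frac{L\,4^JR^2}{\epsilon}.$$

Since $J$ is maximal in (5.1), we have $4^JR^2\ge4^{-\kappa}\min\{D^2,R^2(F/\epsilon)^\kappa\}$, which completes the proof. $\Box$

## 6 Two families of evasive spaces

We set $m=\lceil8(2K+1)/q\rceil$, so that $(2K+1)/m\le q/8$.

### 6.1 The maximum norm

The first construction rounds $w_k$ to a vector most of whose entries are $\pm1$, using an extreme point argument as in Beck and Fiala [2]. It may be viewed as a finite version of the Daugavet property of $L^\infty$ (see [10]).

**Lemma 9** *The space $\mathbf R^n$ with $n=m^K$ and the maximum norm is evasive.*

**Proof.** Regard vectors as functions on $\{1,\dots,m\}^K$, endowed with the uniform probability. Let $b_0$ be the constant $1$, let $h(x)$ be the mean of $x$, and let $Ax=n^{-1/2}(x-h(x)b_0)$. Then $\|Ax\|_2^2$ is the variance of $x$, which is at most $\|x\|^2$.

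Our rule will ensure that $b_k$ depends only on the first $k$ coordinates and has values in $[-1,1]$. In round $k$, the function $w_k$ therefore takes a constant value $w\in[-\rho,\rho]$ on the sequences with a given prefix of length $k-1$.

Fix such a prefix, and let $I_j$ be the indicator of the sequences that continue it with the symbol $j$. Consider the set of vectors $y\in[-1,1]^m$ with average $w$ for which all the presented forms vanish on

$$\sum_{j=1}^m(y_j-w)I_j. \tag{6.1}$$

This polytope contains $(w,\dots,w)$ and is cut from the cube by at most $2K+1$ equations. We choose one of its extreme points $y$. At most $2K+1\le qm/8$ entries of $y$ differ from $\pm1$.

Both $+1$ and $-1$ occur in $y$, since otherwise $|w|\ge1-q/4>\rho$. Moreover,

$$\frac1m\sum_j(y_j-w)^2\ge1-\frac q8-\rho^2\ge\frac q4 .$$

We let $u_k$ be the sum of the functions (6.1) over all prefixes. The values of $b_k$ are then the entries of the chosen vectors $y$.

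The $u_k$ are martingale differences, which gives E.3. Property E.2 holds because conditional expectation does not increase the maximum norm.

The upper bound in E.1 is clear. For the lower bound, we may assume that $a_0\ge0$. Choosing the symbols one after the other, we find a sequence at which $a_kb_k$ takes the value $|a_k|$ for every $k$. Hence $\|\sum_ka_kb_k\|=\sum_k|a_k|$. $\Box$

### 6.2 A norm in polynomial dimension

The second construction attaches nearly orthogonal directions to the possible histories of the game. The norm is defined from all histories at once, and is thus fixed before the play begins.

**Lemma 10** *There is an evasive space of dimension $O(K^4\ln K)$.*

**Proof.** Let $\zeta=1/\theta-1\ge q/(2K)$ and $\eta=q\zeta/6$.

*Histories and labels.* A history is a sequence $(c_1,\pi_1,\dots,c_K,\pi_K)$, where $c_k=(c_{kj})_{j<k}$ satisfies $\|c_k\|_1\le\rho$ and $\pi_k$ is a probability vector in $\mathbf R^m$. Its $k$-th *label* $\Lambda_k$ is the list $(c_1,\pi_1,\dots,\pi_{k-1},c_k)$ with every entry rounded down to a multiple of $\eta/m$.

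If two histories have the same $k$-th label, then their earlier labels agree, and

$$\|c_j-c_j'\|_1\le\eta\quad(j\le k),\qquad\|\pi_j-\pi_j'\|_1\le\eta\quad(j<k). \tag{6.2}$$

There are at most $Q=K(2m/\eta+2)^{2Km}$ labels. For $n_0=\lceil64q^{-2}\ln Q\rceil=O(K^2\ln K)$, we can assign to them unit vectors $o(\Lambda)\in\mathbf R^{n_0}$ such that

$$|\langle o(\Lambda),o(\Lambda')\rangle|\le q/4\qquad(\Lambda\ne\Lambda'). \tag{6.3}$$

Indeed, for independent normalized random sign vectors, Hoeffding's inequality bounds the probability that a given pair violates (6.3) by $2e^{-n_0q^2/32}\le2/Q^2$. There are fewer than $Q^2/2$ pairs.

*The norm.* We work in the direct sum of $\mathbf R$ and $K$ copies of $\mathbf R^{n_0}\otimes\mathbf R^m$. Let $b_0=u_0$ be the vector $1$ of the first summand, and let $h$ be the corresponding coordinate. With a history we associate the vectors

$$u_k=o(\Lambda_k)\otimes\left(\pi_k-\tfrac1m\mathbf 1\right)\ \text{in the $k$-th copy},\qquad b_k=\sum_{j<k}c_{kj}b_j+u_k .$$

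Let $B$ be the closed convex hull of the vectors $\pm b_0,\dots,\pm b_K$ of all histories. This set is bounded, so it is the unit ball of a norm on its span $E'$. The upper bound in E.1 holds by definition.

The projection that deletes the copies after the $k$-th fixes $b_j$ for $j\le k$. By induction on $j$, it also maps the later $b_j$ into $B$. It therefore maps $B$ into itself, which proves E.2.

*The rule.* In round $k$, the opponent's coefficients $c_k$ and the past play determine $\Lambda_k$. The presented forms then impose at most $2K$ affine equations on $\pi_k$, which the uniform vector satisfies. We choose an extreme point $\pi_k$ of the set of probability vectors satisfying them. Its support $S_k$ has at most $2K+1$ elements.

*The lower bound in E.1.* Fix a play and signs $\sigma_0,\dots,\sigma_K$. Let $\xi_k\in\mathbf R^m$ be equal to $1$ on $S_k$ and to $-|S_k|/(m-|S_k|)$ elsewhere. Its entries sum to zero and lie in $[-q/4,1]$. Set

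$$\bar\sigma_k=\sum_{j<k}c_{kj}\sigma_j\in[-\rho,\rho].$$

Define a linear form $\psi$ by $\psi(b_0)=\sigma_0$ and, on the $k$-th copy, by the inner product with $(\sigma_k-\bar\sigma_k)\,o(\Lambda_k)\otimes\xi_k$. By induction, $\psi(b_k)=\sigma_k$ for all $k$. It is enough to show that $|\psi|\le1+\zeta=1/\theta$ on $B$, since E.1 then follows on taking for $\sigma_k$ the sign of $a_k$.

Consider any history, whose quantities we mark with primes. We have $\psi(b_0')=\sigma_0$ and

$$\psi(b_k')=\sum_{j<k}c'_{kj}\psi(b'_j)+(\sigma_k-\bar\sigma_k)\,\langle o(\Lambda_k),o(\Lambda_k')\rangle\,p_k, \tag{6.4}$$

where $p_k=\langle\xi_k,\pi_k'\rangle\in[-q/4,1]$. Let $k_0$ be the last index with $\Lambda_{k_0}=\Lambda'_{k_0}$, or $0$ if there is none. We argue by induction on $k$, distinguishing three cases.

If $1\le k<k_0$, we claim that $|\psi(b'_k)-\sigma_k|\le\zeta$. By (6.2) and the claim for smaller indices, the sum in (6.4) is within $\rho\zeta+\eta$ of $\bar\sigma_k$. Also $|p_k-1|\le\eta$, because $\langle\xi_k,\pi_k\rangle=1$. The total error is at most $\rho\zeta+3\eta=\zeta$, as claimed.

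If $k=k_0\ge1$, the same estimate of the sum shows that $\psi(b'_k)$ is within $\zeta$ of $\bar\sigma_k+p_k(\sigma_k-\bar\sigma_k)$. For $p_k\ge0$, this number lies between $\bar\sigma_k$ and $\sigma_k$. For $p_k<0$, its absolute value is at most $\rho+q/2=1$. Hence $|\psi(b_k')|\le1+\zeta$.

If $k>k_0$, then (6.3) and (6.4) give $|\psi(b'_k)|\le\rho(1+\zeta)+q/2\le1+\zeta$.

*Property E.3.* Let finally $E=E'\times\mathbf R^{3K}$, with

$$\|(x',x'')\|=\max\{\|x'\|,\|x''\|_2\},\qquad A(x',x'')=x''.$$

We extend $b_0$ and $h$ by zero. The first component of the reply $u_k$ is chosen as above, for the restrictions of the forms to $E'$. Its second component is a vector of length $\sqrt q/2$, orthogonal to the earlier second components, on which the restrictions of the forms to $\mathbf R^{3K}$ vanish. Such a vector exists because at most $3K-1$ linear conditions are imposed.

This gives E.3, and E.2 is preserved by orthogonality. By induction, $\|Ab_k\|_2^2\le\rho^2+q/4\le1$, so E.1 is preserved as well. The dimension of $E$ is at most $1+Kn_0m+3K=O(K^4\ln K)$. $\Box$

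Since $\ln(F/(2\epsilon))\ge\frac34\ln(F/\epsilon)$ for $\epsilon\le F/16$, the second part of Theorem 1 follows from Theorem 8 and Lemmas 9 and 10.

## 7 Discussion

The table gives the exponent of $1/\epsilon$ in Theorem 1 for $D=\infty$. It approaches the value $1$ only logarithmically as $\mu_3$ tends to one.

| $\mu_3$ | 0.1 | 0.5 | 0.75 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|---|---|
| $1+\kappa$ | 14.16 | 3 | 2 | 1.60 | 1.30 | 1.20 |

The loss comes from relaxing the decrease in the presence of constraints. Suppose instead that the answers achieve the full decrease $\alpha(x,g,t)$ with $\|s\|\le ct$ for a constant $c$, as in [7]. The call $(x_0,g,R)$ then gives a feasible point whose linearized value is at most that of $x^*$. The usual conditional gradient analysis yields $O(c^2LR^2/\epsilon)$ calls. This covers exact steps, with $c=1$. It also covers (1.2) when $X=\mathbf R^n$, with $c=1/\mu_3$, because $\alpha$ is then linear in $t$.

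The norm matters too, and Theorem 1 asserts no lower bound for the Euclidean norm. In that norm, the argument of [7] shows that steps satisfying (1.2) approximate an exact projection at a linear rate. Indeed, suppose that $x\in X$ minimizes $\frac12\|x-y\|_2^2$ on $X$ to within $\delta$, and let $s$ answer the call $(x,x-y,\sqrt{2\delta})$. The ball of this call contains the projection of $y$, so $x+\frac12\mu_3s$ is optimal to within

$$\left(1-\tfrac12\mu_3^2\right)\delta+\tfrac14\mu_3^2\delta=\left(1-\tfrac14\mu_3^2\right)\delta .$$

Finally, the lower bound describes what can be guaranteed from (1.2) alone, in one fixed norm. It does not apply to methods that exploit an explicit description of $X$, or further properties of the routine that computes the steps.

## 8 Conclusions

We have determined the deterministic complexity of smooth convex minimization with the inexact projections of [3] and [17], in the worst case over norms and dimensions and for $\epsilon\le\min\{LR^2,F/16\}$. Apart from a logarithmic term, inexactness replaces the initial distance $R$ in the classical estimate $LR^2/\epsilon$ by $\min\{D,R(F/\epsilon)^{\kappa/2}\}$. A trust region method that doubles its radius and uses an Armijo-type rule attains this bound. No step-size rule, averaging or extrapolation within the class of Section 2 can improve its order.

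We do not know whether the lower bound extends to randomized algorithms. The exact dependence on the dimension for the maximum norm also remains open.
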